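# The Complexity of Circuit Discovery When a Small Complete Circuit Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit discovery rests on the hypothesis that a few components of a network account for a behavior. Adolfi, Vilas and Wareham showed that finding a small circuit that reproduces a behavior is intractable, and asked what structure could make it feasible. We show that a stronger reading of the hypothesis is itself such a structure.

Suppose that $k$ of the $n$ components predict the outcome of random ablations up to root-mean-square error $\varepsilon$, at every ablation rate and with any $2k$ or fewer components protected. Then (1) for any architecture, a randomized polynomial-time algorithm finds at most $2k$ components that reproduce the behavior on given inputs up to error $O(\sqrt k\,\varepsilon)$, from $O(k^4\log n)$ ablation experiments; and (2) the exponent $1/2$ is optimal unless NP = RP, even for algorithms that read the weights and may return $n/2$ components.

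Suppose further that the $k$ components predict every ablation up to error $\varepsilon$. Then (3) for $\alpha\ge24$, reaching error $\alpha\varepsilon$ with $O(k^2)$ components takes $\exp(\Theta(k/\alpha^2))$ black-box experiments in the worst case, up to factors polynomial in $k$ and $\log n$; and (4) finding $k$ components that predict every ablation up to error $O(\varepsilon)$ is randomized fixed-parameter tractable. The lower bounds use ReLU multi-layer perceptrons whose components are the neurons of the first hidden layer.

## 1 Introduction

Inner interpretability seeks descriptions of neural networks that are short enough to read and accurate enough to guide interventions. A common choice is a *circuit*, a small set of neurons, attention heads or edges. Automated methods search for circuits by ablating components and watching the output (Conmy et al., 2023; Hanna et al., 2024). They come with no guarantee of finding a small circuit when there is one.

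**The barrier.** Adolfi, Vilas and Wareham (2025) explained why such a guarantee is hard to give. Finding a small *sufficient* circuit, one that reproduces the behavior when everything else is ablated, is NP-hard and W[1]-hard in the circuit size. Its global version is $\Sigma_2^p$-complete. Their tractable relaxation, quasi-minimality, identifies one component that matters and puts no bound on circuit size. They ask which further parameters, notions of output approximation, or kinds of network structure permit efficient discovery.

**Using the circuit hypothesis.** A researcher who says that a circuit is the mechanism of a behavior usually means more than sufficiency. The circuit should also predict what the model does when it is damaged. We call a circuit *complete* if it predicts the outcome of every ablation, and *typically complete* if it predicts random ablations on average, in the sense of Definition 1. The existence of a small circuit of either kind makes discovery tractable, whatever the depth, weights or architecture. The price is a loss of accuracy, and we determine its order of growth.

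### 1.1 Contributions

- We formulate circuit discovery as a promise problem in which the promise is that a small, complete or typically complete circuit exists.
- Under either promise, we give a polynomial-time algorithm whose bounds on circuit size and error do not depend on the size of the model.
- We prove matching lower bounds, both for algorithms that read the weights and for algorithms that use interventions and gradients.
- We show that the customary completeness test, which ablates only inside the circuit, is too weak a promise.

### 1.2 Overview of results

Let the promised circuit have size $k$ and error $\varepsilon$. Call the ratio of the returned circuit's error to $\varepsilon$ the *loss*.

- Under typical completeness, polynomial time achieves size $(1+\eta)k$ and loss $O(\sqrt{k/\eta})$, for $0<\eta\le1$ (Theorem 1). Loss $k^{1/2-\beta}$ is impossible for any fixed $\beta>0$ unless NP = RP (Theorem 2).
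- Under completeness, the black-box cost of loss $\alpha\ge24$ is $\exp(\Theta(k/\alpha^2))$, up to factors polynomial in $k$ and $\log n$ (Theorems 3 and 4). The algorithm returns $O(k^2)$ components, and $O(k)$ once $\alpha\ge4\log_2k+35$.
- Under completeness, an approximately complete circuit can itself be recovered. This takes fixed-parameter time on given inputs, or polynomial time with an NP oracle if the promise holds on all inputs (Theorem 5).

### 1.3 Related work

The closest work on guarantees is by Hadad, Katz and Bassan (2026). They use verifiers to certify circuits and obtain subset-minimal circuits when faithfulness is monotone. To reach minimum size they enumerate blocking sets and solve hitting-set problems, which can take exponential time. Anani et al. (2026) certify stability under changes to the dataset, and He et al. (2026) study the statistical cost of certifying claims about circuits. We know of no earlier polynomial-time guarantee on both size and error for arbitrary architectures. Our notion of completeness extends the test of Wang et al. (2023) and is in the spirit of causal abstraction (Geiger et al., 2025). Estimating component effects from random ablations appears in Shah, Ilyas and Madry (2024) and Kramár et al. (2024).

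A complete circuit makes the model's response to ablation close to a *junta*, a function of few variables. For exact juntas, it is classical to turn each counterexample into a relevant variable by binary search (Blum, Hellerstein and Littlestone, 1995). Our outer loop is theirs. The difficulty is approximation, since each relevant component may have an effect far below $\varepsilon$.

DeVore, Petrova and Wojtaszczyk (2011) recover functions that are uniformly close to juntas using a number of queries exponential in $k$. Tolerant junta testers (Blais et al., 2018; Iyer, Tal and Whitmeyer, 2021) measure error under one fixed product distribution. That measure does not control sufficiency, which compares two exponentially unlikely points: the intact model and a nearly empty one.

Our query lower bound follows the hiding arguments of Svitkina and Fleischer (2011) and Singer and Vondrák (2015). A similar square-root loss occurs for nearly additive set functions (Chierichetti et al., 2015). Our hardness proof encodes an NP witness with a list-decodable code, as in Kumar and Sivakumar (1999). The code is that of Parvaresh and Vardy (2005), analyzed as in Guruswami, Umans and Vadhan (2009).

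## 2 Circuits as predictors of experiments

Circuits can be compared by the experiments they predict. Table 1 lists four notions.

**Table 1. Circuit notions and their affordances.**

| Circuit | What it predicts | Does a small one enable efficient discovery? |
|---|---|---|
| Sufficient | The intact model | No, unless NP = RP |
| Internally complete | Ablations inside the circuit | No, unless NP = RP |
| Typically complete | Random ablations at any rate | Yes, with loss $O(\sqrt k)$ |
| Complete | Every ablation | Yes, with a trade-off between time and loss |

Completeness also gives a form of identifiability. A behavior can have many unrelated sufficient circuits (Méloux et al., 2025; Chen et al., 2026). By the triangle inequality, the intersection of two complete circuits of error $\varepsilon$ is complete with error $2\varepsilon$.

## 3 Circuit queries as promise problems

**Models and masks.** Fix a model $\mathcal M$, a set $V$ of $n\ge2$ components, and a rule for ablating them. The rule may be zero ablation, mean ablation, clamping, or patching from a fixed input. A *mask* $S\subseteq V$ lists the components left intact, and $\mathcal M_S$ is the resulting model.

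Let $d(S,T)$ be the distance between the behaviors of $\mathcal M_S$ and $\mathcal M_T$ on a given finite set of inputs. We assume only that $d$ is a pseudometric computable in polynomial time. Examples are the mean absolute difference of logits, the mean total variation distance, and the fraction of changed predictions. An *experiment* is one evaluation of $d$.

**Definition 1.** Let $1\le k\le n$. A circuit $C\subseteq V$ is

- *$\delta$-sufficient* if $d(V,C)\le\delta$;
- *internally complete* if $d(V\setminus K,\,C\setminus K)=0$ for every $K\subseteq C$;
- *$\varepsilon$-complete* if $d(S,\,S\cap C)\le\varepsilon$ for every mask $S$;
- *$(k,\varepsilon)$-typically complete* if $|C|\le k$ and, for every $T\subseteq V$ with $|T|\le2k$ and every $t\in[0,1]$,
$$\mathbb E\big[d(Z,\,Z\cap C)^2\big]\le\varepsilon^2,$$
where $Z$ contains $T$ and contains each other component independently with probability $t$.

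Internal completeness is the test of Wang et al. (2023), passed with zero error. An $\varepsilon$-complete circuit of size at most $k$ is $(k,\varepsilon)$-typically complete. The latter implies $\varepsilon$-sufficiency, by taking $t=1$.

Typical completeness tolerates many small effects outside the circuit. Suppose that effects are additive and that $a$ is the vector of outside effects. Completeness requires $\varepsilon\ge\|a\|_1/2$. Typical completeness holds with $\varepsilon$ equal to $\|a\|_2/2+|\sum_va_v|$ plus the sum of the $2k$ largest $|a_v|$.

### 3.1 Measures of complexity

We measure running time and the number of experiments. Our algorithms receive $k$ and $\varepsilon>0$, and access the model only through experiments and, where stated, an auditor.

**Definition 2.** A *$\Delta$-auditor* is any procedure that, given a circuit $C$, either accepts or returns a mask $S$ with $d(S,S\cap C)>\Delta$.

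The simplest auditor tries only $S=V$, and so tests sufficiency. Others may run a battery of ablations, sample masks, or call a solver. An auditor may be randomized and adaptive.

## 4 Results and discussion

**Table 2. Complexity by promise.** Here $0<\eta\le1$, $\beta>0$ is fixed, and $\alpha\ge24$.

| Promise | Requested circuit | Size | Loss | Complexity |
|---|---|---|---|---|
| Typically complete | Sufficient | $(1+\eta)k$ | $36\sqrt{k/\eta}$ | Randomized polynomial time |
| Typically complete | Sufficient | $n/2$ | $k^{1/2-\beta}$ | Intractable unless NP = RP |
| Complete | Sufficient or audited | $180k^2$ | $\alpha$ | $2^{O(k/\alpha^2)}\,\mathrm{poly}(k,\log n)$ experiments |
| Complete | Sufficient | $n/2$ | $\alpha$ | $\frac13e^{2k/(25\alpha^2)}-1$ black-box queries needed |
| Complete | Complete | $k$ | $29$ | Randomized FPT in $k$ |

All proofs are in the Appendix.

### 4.1 Sufficient circuits in polynomial time

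**Problem 1. Promised Sufficient Circuit**
*Input:* A model, its components, a set of inputs, $k$ and $\varepsilon$.
*Promise:* Some circuit is $(k,\varepsilon)$-typically complete.
*Output:* A small $\Delta$-sufficient circuit.

**Theorem 1.** *Let $0<\eta\le1$ and $\Delta=36\varepsilon\sqrt{k/\eta}$. There is a randomized polynomial-time algorithm that makes $O(k^4\log(n/\eta))$ experiments and returns either $\bot$ or a $\Delta$-sufficient circuit of size at most $(1+\eta)k$. If a $(k,\varepsilon)$-typically complete circuit exists, it returns a circuit with probability at least $2/3$.*

The algorithm grows a circuit from the empty set. While the circuit is insufficient, it protects the components found so far and ablates the others at random, at $4k$ different rates. It scores each component by its correlation with the change in behavior. At the most informative rate, it adds one component, chosen with probability proportional to its squared score.

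To see the source of $\sqrt k$, note that $k$ components must together produce a change of about $\Delta$. At some rate, their scores therefore have Euclidean norm $\Omega(\Delta/\sqrt k)$. The scores of all other components together have norm at most $\varepsilon$, however many there are.

The promise need not be checked beforehand. A returned circuit is always sufficient, and repeated answers of $\bot$ refute the promise with high confidence.

The square root cannot be improved by inspecting the weights.

**Theorem 2.** *Fix $0<\beta<1/2$. Consider ReLU multi-layer perceptrons with given weights, one input and one output. The components are the $n$ neurons of the first hidden layer, ablation sets them to zero, and $d$ is the absolute difference of outputs. Unless NP = RP, no randomized polynomial-time algorithm solves either of the following with probability at least $2/3$.*

*(a) Given $k\le n^\beta$ and $\varepsilon$, and promised that a $(k,\varepsilon)$-typically complete circuit exists, find a $k^{1/2-\beta}\varepsilon$-sufficient circuit of size at most $n/2$.*

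*(b) Promised that the output is Boolean and that an internally complete circuit of size at most $n^\beta$ exists whose ablation flips the output, find a $0$-sufficient circuit of size at most $n/2$.*

Part (a) and Theorem 1 settle the exponent of the polynomial-time loss. Part (b) explains why our promise involves ablations outside the circuit. A small circuit can pass the usual tests of sufficiency, necessity and completeness with zero error while discovery remains intractable.

### 4.2 Audited circuits and the price of accuracy

**Problem 2. Audited Circuit**
*Input:* As in Problem 1, together with a $\Delta$-auditor.
*Promise:* Some circuit of size at most $k$ is $\varepsilon$-complete.
*Output:* A small circuit that the auditor accepts.

**Theorem 3.** *Suppose that an $\varepsilon$-complete circuit of size at most $k$ exists. For any $\Delta$-auditor, an accepted circuit can be found with probability at least $2/3$ in each of the following regimes.*

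*(a) If $\Delta=36\varepsilon\sqrt{k/\eta}$ with $0<\eta\le1$, the size is at most $(1+\eta)k$ and there are $O(k^4\log(n/\eta))$ experiments.*

*(b) If $\Delta=\alpha\varepsilon$ with $\alpha\ge24$, the size is at most $180k^2$ and there are $2^{O(k/\alpha^2)}\,\mathrm{poly}(k)\log^2n$ experiments. If $\alpha\ge4\log_2k+35$, the size is at most $120k$.*

*The number of audits is at most the size bound plus one. The remaining time is polynomial in the input length and the bound on experiments.*

Part (b) reuses the binary search with which Adolfi et al. find a breaking point. Applied to the output, that search may stop at an irrelevant component. We apply it to the *information* that the first $j$ components carry about a suitably rare outcome of random ablation. A definite fraction of this information comes from the promised circuit.

The exponent $k/\alpha^2$ is optimal, even with gradients. A *black-box query* scales the components' activations by any vector in $[0,1]^V$. It returns the output and all existing derivatives with respect to these activations. Two such queries simulate an experiment.

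**Theorem 4.** *Let $\alpha\ge1$, let $\varepsilon=2/(5\alpha)$, and let $n\ge2k$ be a multiple of $k$. In the setting of Theorem 2 there is a family of networks with two hidden layers, each having an $\varepsilon$-complete circuit of size $k$, with the following property. Any black-box algorithm that finds an $\alpha\varepsilon$-sufficient circuit of size at most $n/2$ in every member, with probability at least $2/3$, makes at least*
$$\tfrac13\exp\!\big(2k/(25\alpha^2)\big)-1$$
*queries in the worst case.*

For example, when $n=k^3$, the best loss achievable with $O(k)$ components and polynomially many black-box queries is $\Theta(\sqrt{k/\log k})$.

### 4.3 Complete circuits

**Problem 3. Promised Complete Circuit**
*Input:* As in Problem 1.
*Promise:* Some circuit of size at most $k$ is $\varepsilon$-complete.
*Output:* A small $\Delta$-complete circuit.

**Theorem 5.**
*(a) If an $\varepsilon$-complete circuit of size at most $k$ exists, a $29\varepsilon$-complete circuit of size at most $k$ can be found with probability at least $2/3$, in time $2^{O(k^2)}$ times a polynomial in the input length.*

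*(b) Suppose that one circuit of size at most $k$ is $\varepsilon$-complete on each Boolean input separately. With an NP oracle, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a circuit of size at most $2k$ that is $36\sqrt k\,\varepsilon$-complete on each Boolean input.*

After (a), a table of at most $2^k$ outputs predicts all $2^n$ ablations. For Boolean outputs and an exactly complete circuit the table is exact, as in classical junta learning. Exhaustive search in it then answers the local sufficiency, ablation, necessity and robustness queries of Adolfi et al., read as questions about masks. They show that the size of the *requested* circuit does not make these queries fixed-parameter tractable unless FPT = W[1]. The size of a *complete* circuit does, with randomization.

## 5 Implications, limitations, and open directions

Theorems 1 and 2 identify a condition under which attribution-based discovery provably works, and show that no efficient method has a better exponent under that condition. The analysis relies on two features: scores are recomputed after each addition, and they are measured over the whole range of ablation rates. The number of experiments grows only logarithmically with the model.

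**(i) Test the promise.** We do not prove that trained networks have small typically complete circuits. Our bounds compare against such circuits, which may be much larger than the smallest sufficient one. Theorem 1 is informative only when $\sqrt k\,\varepsilon$ is small relative to the behavior. Its algorithm gives a one-sided empirical test.

**(ii) Exploit the weights.** Under full completeness, our lower bound is black-box. We leave open whether reading the weights helps in that case.

**(iii) Ablate every neuron.** The algorithms allow any set of components. The lower bounds keep the layers after the first intact. A smaller loss may be possible when the promise covers ablations of all neurons.

**(iv) Sharpen the size bound.** We do not know whether constant loss and size $O(k)$ can be achieved together in time $2^{O(k)}$ times a polynomial.

# Appendix: Definitions and Proofs

## A Preliminaries

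Notation introduced after this section is local to the section in which it appears.

We identify subsets of a set $U$ with vectors in $\{0,1\}^U$. Under $\mu_t$ the coordinates are independent and equal 1 with probability $t$, and $\mathbb E_t$ is the corresponding expectation. Entropies use natural logarithms. Random choices are implemented to polynomially many bits, and the slack in our constants absorbs the resulting error.

### A.1 Known results

Besides the Hoeffding and Bernstein tail bounds and basic information inequalities, we use the following.

1. **Bernstein's polynomial inequality.** A real trigonometric polynomial $P$ of degree at most $m$ satisfies $\|P'\|_\infty\le m\|P\|_\infty$.
2. **Valiant and Vazirani (1986).** If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable formula, then NP = RP.
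3. **Berlekamp (1970), Shoup (1990).** Over $\mathbb F_{2^a}$, one can deterministically find all roots of a nonzero polynomial of degree $m$, and construct an irreducible polynomial of degree $m$, in time $\mathrm{poly}(a,m)$.

### A.2 Growing a circuit

Let $C^*$ be the promised circuit. Both algorithms use the following loop, with a size budget $s$.

> Start with $C=\emptyset$ and audit $C$. If the auditor accepts, return $C$. If it rejects and $|C|=\lfloor s\rfloor$, return $\bot$. Otherwise take the mask $S$ it returns, choose some $v\in S\setminus C$ by a *localization* procedure, add $v$ to $C$, and repeat.

The set $S\setminus C$ is nonempty because $d(S,S\cap C)>0$. A localization procedure that cannot complete its steps returns an arbitrary element of this set.

**Lemma 1.** *Let $0<p<1$ and $s\ge k+3pk/(1-p)$. Suppose that whenever $|C|\le s$, localization returns an element of $C^*$ with probability at least $1-p$, conditional on the past. Then the loop returns $\bot$ with probability at most $1/3$.*

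*Proof.* For the analysis, perform one more localization before returning $\bot$. Let $X$ count the chosen elements outside $C^*$. At most $k$ chosen elements lie in $C^*$, so there are at most $X+k$ localizations. Hence $\mathbb EX\le p(\mathbb EX+k)$, that is, $\mathbb EX\le pk/(1-p)$. The answer $\bot$ forces $X\ge\lfloor s\rfloor+1-k>3pk/(1-p)$. Apply Markov's inequality. ∎

To set up localization, suppose that $d(S,S\cap C)>\Delta$. Put $T=S\cap C$, $U=S\setminus C$ and $J=U\cap C^*$. For $z\subseteq U$ define
$$f(z)=\min\{\Delta,\ d(T\cup z,\ T)\},\qquad g(z)=\min\{\Delta,\ d((T\cup z)\cap C^*,\ T)\}.$$
One experiment evaluates $f$. It takes values in $[0,\Delta]$, with $f(\mathbf 0)=0$ and $f(\mathbf 1)=\Delta$. The unknown function $g$ depends only on the coordinates in $J$, and $|J|\le k$. By the triangle inequality,
$$|f(z)-g(z)|\le d\big(T\cup z,\ (T\cup z)\cap C^*\big).\tag{1}$$
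The task is to find an element of $J$.

## B Localization by attribution

**Lemma 2.** *Let $f,g,J$ be as in Section A.2, with $\Delta=36\varepsilon\sqrt{k/\eta}$ and $0<\eta\le1$. Suppose that $\mathbb E_t[(f-g)^2]\le\varepsilon^2$ for all $t\in[0,1]$. Then $O(k^3\log(n/\eta))$ evaluations of $f$ and polynomial time suffice to return an element of $J$ with probability at least $1-\eta/4$.*

*Proof.* For $0<t<1$, the functions $\chi_i=(z_i-t)/\sqrt{t(1-t)}$ are orthonormal under $\mu_t$. Put
$$a_t(i)=\mathbb E_t[f\chi_i],\qquad b_t(i)=\mathbb E_t[g\chi_i].$$
The vector $b_t$ is supported on $J$. By Bessel's inequality,
$$\|a_t-b_t\|_2\le\varepsilon.\tag{2}$$

**Step 1: some rate is informative.** Let $G(\theta)=\mathbb E_{\sin^2\theta}[g]$. Differentiating the product measure gives the Margulis–Russo formula (see O'Donnell, 2014):
$$\frac{d}{dt}\mathbb E_t[g]=\frac{1}{\sqrt{t(1-t)}}\sum_ib_t(i).$$
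For $t=\sin^2\theta$ with $0<\theta<\pi/2$, we have $dt/d\theta=2\sqrt{t(1-t)}$. Thus $G'(\theta)=2\sum_ib_t(i)$.

The hypothesis at $t=0$ and $t=1$ gives $G(\pi/2)-G(0)\ge\Delta-2\varepsilon\ge\frac{17}{18}\Delta$. So $\|G'\|_\infty\ge\frac{17}{9\pi}\Delta$.

Since $\mathbb E_t[g]$ is a polynomial in $t$ of degree at most $k$, the function $G'$ is a trigonometric polynomial of degree at most $2k$. As $G$ is even and $\pi$-periodic, $|G'|$ attains its maximum in $[0,\pi/2]$. Every point of this interval is within $\pi/(16k)$ of one of the angles
$$\theta_j=\frac{(2j-1)\pi}{16k},\qquad j=1,\dots,4k.$$
By Bernstein's polynomial inequality, some $j$ satisfies
$$|G'(\theta_j)|\ge(1-\pi/8)\,\|G'\|_\infty\ge\Delta/3.$$
Write $t_j=\sin^2\theta_j$. For this $j$, Cauchy–Schwarz gives
$$\|b_{t_j}\|_2\ge\rho:=\frac{\Delta}{6\sqrt k}=\frac{6\varepsilon}{\sqrt\eta}.\tag{3}$$

**Step 2: estimation.** Every grid rate has $\sqrt{t_j(1-t_j)}=\frac12\sin2\theta_j\ge1/(8k)$. Thus $|f\chi_i|\le8k\Delta$, and also $\mathbb E_{t_j}[(f\chi_i)^2]\le\Delta^2$. Let $\tau=\Delta/(48k)=\rho/(8\sqrt k)$.

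At each grid rate draw $O(k^2\log(n/\eta))$ samples, and use the same samples for all $i$. By Bernstein's tail bound and a union bound, with probability at least $1-\eta/8$ every empirical mean $\hat a_{t_j}(i)$ is within $\tau$ of $a_{t_j}(i)$. Assume this event. Define, coordinatewise,
$$\tilde a=\operatorname{sign}(\hat a)\max\{|\hat a|-\tau,\,0\}.$$
Then $|\tilde a|\le|a|$ and $|\tilde a-a|\le2\tau$ in each coordinate.

**Step 3: selection.** Choose the grid rate $t$ that maximizes $\|\tilde a_t\|_2$. Return $i$ with probability proportional to $\tilde a_t(i)^2$.

By (2), the coordinates outside $J$ have total weight at most $\varepsilon^2$ at every rate. At the rate in (3), the coordinates in $J$ alone give
$$\|\tilde a_{t_j}\|_2\ge\rho-\varepsilon-2\tau\sqrt k\ge\rho/2=3\varepsilon/\sqrt\eta.$$
The total weight at the chosen rate is therefore at least $9\varepsilon^2/\eta$. The overall failure probability is at most $\eta/9+\eta/8<\eta/4$. ∎

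**Proof of Theorem 1.** Run the loop with $s=(1+\eta)k$ and the auditor that tries only $S=V$. Then $T=C$ has at most $2k$ elements and $U=V\setminus C$. Typical completeness and (1) give the hypothesis of Lemma 2. Lemma 1 applies with $p=\eta/4$, because $3p/(1-p)\le\eta$. There are at most $2k$ localizations. ∎

**Proof of Theorem 3(a).** Completeness and (1) give $|f-g|\le\varepsilon$ pointwise, whatever mask the auditor returns. The same argument applies. ∎

## C Hardness with access to the weights

We prove Theorem 2. Let $\psi$ be a formula in $m\ge2$ variables with exactly one satisfying assignment $w$. Without knowing $w$, we build a network whose promised circuit encodes $w$.

### C.1 Parameters and code

Put $D=\lceil1/\beta\rceil\ge3$ and $s=D(2D+1)\ge4D+4$. Let $h$ be the least power of two greater than $2sm$, so $h\ge128$. Set
$$q=h^2,\qquad r=q^{2D},\qquad k=qr,\qquad\gamma=q^{1-D},\qquad\varepsilon=3\gamma.$$

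The components form $q^{s+1}$ disjoint *cells* of size $r$, indexed by $(x,y)\in\mathbb F_q\times\mathbb F_q^s$. Thus $n=kq^s=k^{D+1}$. This is polynomial in $m$, and $k\le n^\beta$.

Fix an irreducible polynomial $E\in\mathbb F_q[X]$ of degree $m$. Define
$$p_0=\sum_{i=1}^mw_iX^{i-1},\qquad p_j=p_0^{\,h^j}\bmod E\quad(0\le j<s).$$
The *cells of $w$* are the $q$ cells $(x,(p_0(x),\dots,p_{s-1}(x)))$ for $x\in\mathbb F_q$. Let $C^*$ be their union, which has size $k$.

**Lemma 3.** *There is a deterministic polynomial-time procedure that takes $\psi$ and a list of at most $2k$ cells and returns $w$ or $\bot$. It returns $w$ whenever the list contains at least $q/2$ cells of $w$.*

*Proof.* This is Parvaresh–Vardy decoding. We have $h^s\ge q^{2D+2}>2k$. Linear algebra therefore yields a nonzero $P\in\mathbb F_q[Y_0,\dots,Y_{s-1}]$, of degree less than $h$ in each variable, that vanishes at the $y$-part of every listed cell.

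The polynomial $P(p_0(X),\dots,p_{s-1}(X))$ has degree less than $shm<q/2$. If the list contains $q/2$ cells of $w$, this polynomial has $q/2$ roots and is zero. Reducing modulo $E$ shows that $p_0$ is a root, in the field $\mathbb F_q[X]/(E)$, of
$$P^*(Z)=P(Z,Z^h,\dots,Z^{h^{s-1}}).$$
Distinct monomials of $P$ give distinct powers of $Z$, so $P^*$ is nonzero and has degree less than $h^s$. Find all its roots. Return one whose coefficient vector is Boolean and satisfies $\psi$, or $\bot$ if there is none. ∎

### C.2 The network

The *density* of a cell under a mask $S$ is the fraction of its components that lie in $S$. Let $\phi(S)=|S|/n$, the average density. Let $g(S)$ be the $(q/2)$-th smallest density among the cells of $w$. Note that $g(S)=g(S\cap C^*)$.

Call a cell *deviant* if its density differs from $\phi(S)$ by more than $\gamma$. Call $S$ *regular* if it has at most $2k$ deviant cells. Say that $S$ *decodes* if it is regular and Lemma 3, applied to its deviant cells, returns an assignment. Define
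$$F(S)=\begin{cases}g(S)&\text{if $S$ decodes,}\\ \phi(S)&\text{otherwise.}\end{cases}$$

The integer $nF(S)$ is computable in polynomial time from $\psi$ and $S$, because $g$ is needed only after $w$ has been recovered. We can therefore construct a polynomial-size Boolean circuit for its bits from $\psi$ alone.

The network has input 1 and a first hidden layer of $n$ neurons that copy the input. Under the mask $S$, this layer outputs the indicator vector of $S$. Later layers simulate the Boolean circuit, using $\mathrm{ReLU}(a+b-1)$ for AND, $\mathrm{ReLU}(1-a)$ for NOT, and $\mathrm{ReLU}(a)$ to copy. A linear output combines the bits into $F(S)$.

**Lemma 4.** *If $S$ is regular and does not decode, then $|g(S)-\phi(S)|\le\gamma$. Consequently, $|F(S)-g(S)|\le\gamma$ for every regular $S$.*

*Proof.* If the median $g(S)$ differs from $\phi(S)$ by more than $\gamma$, then at least $q/2$ cells of $w$ are deviant. By Lemma 3, $S$ decodes. ∎

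**Lemma 5.** *The circuit $C^*$ is $(k,\varepsilon)$-typically complete.*

*Proof.* Every subset of $C^*$ is regular: its average density is at most $q^{-s}\le\gamma$, so only cells of $w$ can be deviant. By Lemma 4, every regular $S$ therefore satisfies $|F(S)-F(S\cap C^*)|\le2\gamma$.

Fix $T$ with $|T|\le2k$ and a rate $t$, and draw $Z$ as in Definition 1. At most $2k$ cells meet $T$. By Hoeffding's inequality, all other cells have density within $\gamma/3$ of $t$, except with probability at most
$$2q^{s+1}e^{-2r\gamma^2/9}=2q^{s+1}e^{-2q^2/9}\le\gamma^2.$$
The last inequality uses $2D<s<\sqrt q$ and $q\ge2^{14}$. Outside this exceptional event,
$$|\phi(Z)-t|\le\gamma/3+2k/q^{s+1}\le2\gamma/3.$$
Only cells that meet $T$ can then be deviant, so $Z$ is regular. Since $F$ takes values in $[0,1]$,
$$\mathbb E\big[(F(Z)-F(Z\cap C^*))^2\big]\le4\gamma^2+\gamma^2\le\varepsilon^2.\qquad∎$$

### C.3 Proof of Theorem 2

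**(a)** By Lemma 5, the promise holds. We have $F(V)=1$ and
$$k^{1/2-\beta}\varepsilon=3q^{3/2-\beta(2D+1)}\le3/\sqrt q<1/2.$$
A solution $C$ therefore has $F(C)>1/2\ge\phi(C)$. By the definition of $F$, the mask $C$ decodes, which reveals $w$. The Valiant–Vazirani theorem gives NP = RP.

**(b)** Replace the output by the bit $F'(S)=[F(S)>1/2]$. Let $K\subseteq C^*$. The masks $C^*\setminus K$ and $V\setminus K$ have the same value of $g$. Their average densities are at most $\gamma$ and at least $1-\gamma$, respectively. In both masks only cells of $w$ can be deviant, so both are regular.

Each mask has $F'=[g>1/2]$. This is immediate if the mask decodes, and follows from Lemma 4 and $2\gamma<1/2$ if it does not. Hence $C^*$ is internally complete. Taking $K=\emptyset$ and $K=C^*$ gives $F'(V)=1$ and $F'(V\setminus C^*)=0$.

A $0$-sufficient circuit $C$ of size at most $n/2$ has $F(C)>1/2\ge\phi(C)$, so it again reveals $w$. ∎

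## D Localization by information

**Lemma 6.** *Let $L$ and $b$ be integers with $1\le L\le k$ and $4\le b\le6L$. Put*
$$N=\big\lceil\sqrt{2k/L}\,\big\rceil,\qquad \ell=\lceil\log_b6L\rceil,\qquad R=\ell+2N.$$
*Let $f,g,J$ be as in Section A.2, with $\Delta=4R\varepsilon$, and suppose that $|f-g|\le\varepsilon$ pointwise. Then $2^{O(L)}\mathrm{poly}(k)\log^2n$ evaluations of $f$ suffice to return an element of $J$ with probability at least $1/(10b)$. The time is polynomial in this bound and $n$.*

*Proof.* For integers $r$, define
$$B_r=\{f>2r\varepsilon\},\qquad A_r=\{g>(2r-1)\varepsilon\},\qquad\Lambda_t(r)=-\ln\mu_t(B_r)\in[0,\infty].$$
The event $A_r$ depends only on $J$, and
$$B_r\subseteq A_r\subseteq B_{r-1}.\tag{4}$$

Use the rates $t_j=1-\frac12(1-j/N)^2$ for $0\le j\le N$. For $t\in\{t_0,\dots,t_{N-1}\}$ and $1\le r\le2R$, call the pair $(t,r)$ *good* if
$$\Lambda_t(r-1)\ge\ln2\qquad\text{and}\qquad\Lambda_t(r)\le\min\{b\,\Lambda_t(r-1),\ 4L\}.$$

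**Step 1: $f$ or its reflection has a good pair.** The reflections $\Delta-f(\mathbf 1-z)$ and $\Delta-g(\mathbf 1-z)$ satisfy the same conditions as $f$ and $g$, with the same $J$. One of the events $f>\Delta/2$ and $f<\Delta/2$ has probability at most $1/2$ under $\mu_{1/2}$. After reflecting if necessary, we therefore have $\Lambda_{t_0}(R)\ge\ln2$.

Suppose that no pair is good. Then, for every pair in the stated range,
$$\Lambda_t(r-1)\ge\ln2\quad\Longrightarrow\quad\Lambda_t(r)>\min\{b\,\Lambda_t(r-1),\ 4L\}.\tag{5}$$
Since $b^\ell\ln2\ge4L$, applying (5) $\ell$ times gives $\Lambda_{t_0}(R+\ell)\ge4L$.

Next compare consecutive rates $t=t_j$ and $t'=t_{j+1}$. We have $t'-t\le(1-j/N)/N$ and $t(1-t)\ge(1-j/N)^2/4$. Under $\mu_t$, the likelihood ratio of $\mu_{t'}$ to $\mu_t$ on the coordinates in $J$ thus has second moment
$$\Big(1+\frac{(t'-t)^2}{t(1-t)}\Big)^{|J|}\le e^{4k/N^2}\le e^{2L}.$$
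By (4) and Cauchy–Schwarz,
$$\mu_{t'}(B_{r+1})\le\mu_{t'}(A_{r+1})\le e^L\sqrt{\mu_t(A_{r+1})}\le e^L\sqrt{\mu_t(B_r)}.$$
So $\Lambda_t(r)\ge4L$ implies $\Lambda_{t'}(r+1)\ge L$. If $t'<1$, then (5) and $b\ge4$ give $\Lambda_{t'}(r+2)\ge4L$.

Induction up to $t_N=1$ yields $\Lambda_1(R+\ell+2N-1)\ge L>0$. As $\mu_1$ is the point mass at $\mathbf 1$, this means that $f(\mathbf 1)\le2(2R-1)\varepsilon<\Delta$, a contradiction.

**Step 2: finding a nearly good pair.** For both $f$ and its reflection, estimate every $\mu_{t_j}(B_r)$ with $j<N$ and $0\le r\le2R$ to additive error $e^{-4L}/100$. Write $\hat\Lambda$ for the resulting estimates. Select a function and a pair that pass the test
$$\hat\Lambda_t(r-1)\ge0.6,\qquad\hat\Lambda_t(r)\le\min\{1.5\,b\,\hat\Lambda_t(r-1),\ 4L+0.1\}.$$

If a pair is good or passes the test, both of its true probabilities are at least $0.89e^{-4L}$. Both values of $\hat\Lambda$ are then within $0.02$ of the truth. It follows that every good pair passes, and that every passing pair satisfies
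$$\Lambda_t(r-1)\ge\tfrac12,\qquad\Lambda_t(r)\le\min\{2b\,\Lambda_t(r-1),\ 5L\}.\tag{6}$$
Fix the selected function and pair.

**Step 3: the information carried by $J$.** Draw $z\sim\mu_t$. Let $Y$ be the indicator of $B_r$, with mean $p$ and entropy $H$. We have $p\Lambda_t(r)\le H\le p(\Lambda_t(r)+1)$. By (6) and $\Lambda_t(r)\ge\Lambda_t(r-1)$,
$$\tfrac12e^{-5L}\le H\le3p\,\Lambda_t(r)\le6b\,p\,\Lambda_t(r-1).$$
Conditional on $Y=1$, the vector $z_J$ lies in $A_r$. Therefore
$$I(Y;z_J)\ge p\cdot\mathrm{KL}\big(z_J\mid Y=1\ \big\|\ z_J\big)\ge p\ln\frac1{\mu_t(A_r)}\ge p\,\Lambda_t(r-1)\ge\frac H{6b}.$$

Number the coordinates $1,\dots,u$, and put $I_j=I(Y;z_1,\dots,z_j)$. This sequence is nondecreasing, with $I_0=0$ and $I_u=H$. Because the coordinates are independent,
$$I_j-I_{j-1}=I(Y,z_{<j}\,;\,z_j)\ge I(Y,z_{J\cap[1,j)}\,;\,z_j)=I(Y;z_j\mid z_{J\cap[1,j)}).$$
Summing over $j\in J$ and using the chain rule gives
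$$\sum_{j\in J}(I_j-I_{j-1})\ge I(Y;z_J)\ge\frac H{6b}.\tag{7}$$

**Step 4: estimating information.** Put $\tau=e^{-5L}/(100bk)$, so that $\tau\le H/(50bk)$. With $h$ denoting binary entropy,
$$I_j=h(p)-\mathbb E\big[h(\Pr[Y=1\mid z_{\le j}])\big].$$
The function $h$ satisfies $|h(x)-h(y)|\le2\sqrt{|x-y|}$. Replacing a conditional probability by its frequency in $M$ random completions therefore biases $h$ by at most $2M^{-1/4}$. Take $M=\lceil(8/\tau)^4\rceil$ and average over independent prefixes. Treat $h(p)$ in the same way, using the empty prefix. By Hoeffding's inequality, $\mathrm{poly}(1/\tau)\log(1/\delta)$ evaluations give an estimate $\hat I_j$ within $\tau$ of $I_j$, except with probability $\delta$.

**Step 5: binary search.** Set $\hat I_0=0$, compute $\hat I_u$, and draw $\lambda$ uniformly from $(0,\hat I_u]$. Binary search, with fresh estimates, finds an index $j$ with $\hat I_{j-1}<\lambda\le\hat I_j$. Return $j$.

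When the estimates are accurate, every $\lambda\in(I_{j-1}+\tau,\ I_j-\tau)$ leads to $j$. These intervals are disjoint and lie in $(0,\hat I_u]$. By (7), the probability that $\lambda$ falls in the interval of some $j\in J$ is at least
$$\frac{H/(6b)-2k\tau}{H+\tau}>\frac1{8b}.$$

Steps 2 and 5 use $O(NR+\log n)$ estimates. Choose the sample sizes so that the probability of any inaccurate estimate is at most $1/(40b)$. The success probability is then at least $1/(8b)-1/(40b)=1/(10b)$, and the cost is as claimed. ∎

**Proof of Theorem 3(b).** Take $L=\lceil512k/\alpha^2\rceil$, which is at most $k$ because $\alpha\ge24$. Then $8N\le\alpha/2+8$.

- With $b=6L$, we have $\ell=1$ and $4R\le\alpha/2+12\le\alpha$.
- With $b=4$, we have $4R\le\alpha/2+12+2\log_2(6k)$. This is at most $\alpha$ when $\alpha\ge4\log_2k+35$.

In either case, a mask returned by the auditor has $d(S,S\cap C)>4R\varepsilon$. Form $f$ and $g$ with $4R\varepsilon$ as the clipping level. By (1), Lemma 6 applies. Lemma 1, with $1-p=1/(10b)$ and $s=30bk$, gives size at most $180k^2$ in the first case and $120k$ in the second. ∎

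## E The black-box lower bound

**Proof of Theorem 4.** Split $V$ into $k$ equal groups. Let $C^*$ contain one independent, uniformly random element of each group. For $z\in[0,1]^V$, put
$$\phi(z)=\frac1n\sum_{v\in V}z_v,\qquad g(z)=\frac1k\sum_{v\in C^*}z_v,\qquad\gamma=\frac1{5\alpha},$$
and define
$$F=\mathrm{ReLU}(\phi)+\mathrm{ReLU}(g-\phi-\gamma)-\mathrm{ReLU}(\phi-g-\gamma).$$
This is computed by a network whose first hidden layer holds $n$ copies of the input 1 and whose second hidden layer has three neurons.

The value $F$ is the point of $[g-\gamma,g+\gamma]$ nearest to $\phi$. Hence $|F-g|\le\gamma$, and $C^*$ is complete with error $2\gamma=\varepsilon$. Also $F(V)=1$.

For fixed $z$, the value $g(z)$ is an average of $k$ independent variables in $[0,1]$, and its mean is $\phi(z)$. By Hoeffding's inequality, $|g(z)-\phi(z)|<\gamma$ except with probability $2e^{-2\gamma^2k}$. When this holds, $F$ equals $\mathrm{ReLU}(\phi)$ in a neighborhood of $z$, so the two functions give the same answer to the query.

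Consider an algorithm that makes at most $Q$ queries, and fix its random bits. Run it with answers from $\mathrm{ReLU}(\phi)$, stopping it if it exceeds $Q$ queries. Its queries and its output $C$, if any, do not depend on $C^*$. Except with probability $2(Q+1)e^{-2\gamma^2k}$, the true run is identical and $F(C)=\phi(C)$. In that case $|C|\le n/2$ implies
$$|F(V)-F(C)|\ge1/2>\alpha\varepsilon,$$
so the algorithm fails. Averaging over the random bits, success probability $2/3$ requires $2(Q+1)e^{-2\gamma^2k}\ge2/3$. This is the stated bound. ∎

## F Recovering complete circuits

**Proof of Theorem 5(a).** Use the following $24\varepsilon$-auditor. It draws $\lceil2^k\ln(100(180k^2+1))\rceil$ uniformly random masks. It returns any of them with $d(S,S\cap C)>24\varepsilon$, and accepts if there is none.

Suppose that some mask $S_0$ has $d(S_0,S_0\cap C)>28\varepsilon$. A random mask $S$ agrees with $S_0$ on $C^*$ with probability at least $2^{-k}$. In that case $S\cap C$ also agrees with $S_0\cap C$ on $C^*$. Masks that agree on $C^*$ are at distance at most $2\varepsilon$, so $d(S,S\cap C)>24\varepsilon$. Hence, over $180k^2+1$ audits, the probability of accepting a circuit that is not $28\varepsilon$-complete is at most $1/100$.

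Run the algorithm of Theorem 3(b) with $\alpha=24$, and repeat it once if it returns $\bot$. With probability at least $1-1/9-2/100>2/3$, we obtain a $28\varepsilon$-complete circuit $C$ with $|C|\le180k^2$.

Now search exhaustively for $C'\subseteq C$ such that $|C'|\le k$ and $d(S,S\cap C')\le\varepsilon$ for all $S\subseteq C$. The set $C\cap C^*$ qualifies, and the search takes $2^{O(k^2)}$ experiments. For every mask $S$,
$$d(S,S\cap C')\le d(S,S\cap C)+d(S\cap C,S\cap C')\le29\varepsilon.\qquad∎$$

**Proof of Theorem 5(b).** Let $d_x$ be the distance on the single input $x$. Whether there is a pair $(x,S)$ with $d_x(S,S\cap C)^2>36^2k\varepsilon^2$ is an NP question, and prefix search with the oracle finds such a pair if one exists. Use this as the auditor, and localize with $d_x$ in place of $d$.

The same circuit $C^*$ is $\varepsilon$-complete for every $d_x$, so Lemmas 1 and 2 apply with $\eta=1$. An accepted circuit has no violating pair, and is therefore $36\sqrt k\,\varepsilon$-complete on every input. ∎
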